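# How Many Dates Can $k$ Outliers Spoil? A Sharp Quadratic Law for Posteriors Under Order Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order restrictions sharpen a chronology by pooling neighboring dates, and the same pooling passes the error of a contaminated date on to sound ones. We determine how far this error can spread. For the log-hyperbolic cosine posterior projection, $k$ arbitrary outliers change the marginal distribution functions, near the measured ages, by amounts whose squares sum to $O(k^2)$. The bound holds for every data set and every directed acyclic graph, and does not depend on the number of samples. Consequently, all but $O(k^2)$ credible intervals essentially keep their frequentist coverage. The same law holds when the order is encoded in the prior, and for projections it extends to errors in the graph. No procedure that attains the pooled precision can improve the exponent two. The Huber projection obeys no such law: one outlier can bring the coverage of arbitrarily many intervals close to zero.

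## 1 Introduction

Stratigraphy places the dated samples of a site in a partial order. A Bayesian analysis can use this order by restricting the prior to ordered chronologies. It can also project the draws of an unconstrained posterior by isotonic regression (Bouafia, Philippe and Guérin, 2026a). Either way, each age borrows precision from other samples and becomes exposed to their errors.

Contaminated dates have long been modeled through latent offsets (Christen, 1994; Bronk Ramsey, 2009). Bouafia, Philippe and Guérin (2026b) take another route. They prove that the quadratic projection drifts linearly with the offset of an outlier. They then propose three robust maps, based on the Huber loss, on a monotone baseline with sparse spikes (MBL), and on the log-hyperbolic cosine. The robustness of these maps is assessed by simulation, where sound samples near an outlier still lose much of their coverage. This leaves open the question behind the method: **how many sound samples can $k$ outliers damage?**

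Existing theory answers other questions. Álvarez and Yohai (2012) obtain the limit law, the influence function and a breakdown bound for isotonic M-estimators at one interior point of a total order. Marusic, Avella Medina and Rush (2025) study how the score function governs the robustness of posteriors built from M-estimation losses. Chakraborty and Ghosal (2021) and Wang and Ghosal (2023) compute the limiting coverage of isotonized posteriors without contamination. We know of no earlier bound on the number of damaged marginals that is uniform in the sample size, even for a total order.

This paper makes three contributions.

First, we prove that the answer is of order $k^2$ for the log-hyperbolic cosine map, on every graph and for outliers of any size (Theorems 3.5 and 5.1). This follows from one inequality for general convex losses, which also covers non-Gaussian posteriors and errors in the graph (Theorem 3.4).

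Second, we prove the same law for the Uniform-order prior, by a different argument (Theorem 4.1).

Third, we show that the order $k^2$ is unavoidable for any procedure that pools efficiently (Proposition 5.2). For the Huber and MBL maps, the number of damaged samples is not bounded by any function of $k$ (Proposition 5.4).

The starting idea of Theorem 3.4 comes from the random field Ising model. Following Imry and Ma (1975), Aizenman and Wehr (1990) control the effect of a perturbation by differentiating a bounded energy difference with respect to the field. Chatterjee (2015, 2018) bounds sums of squared correlations through Gaussian integration by parts and Bessel's inequality. For the quadratic loss and one level common to all samples, these ideas would suffice. Here each sample must be examined at its own level, and robust scores are bounded rather than Gaussian.

Section 2 fixes the notation. Section 3 treats projected posteriors and Section 4 the Uniform-order model. Section 5 derives the coverage guarantee and its limits.

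## 2 Background

Let $G=(V,E)$ be a directed acyclic graph (DAG) on the samples $V=\{1,\dots,n\}$, and let
$$\mathcal P=\{\theta\in\mathbb R^n:\ \theta_i\le\theta_j\ \text{ for all }(i,j)\in E\}.$$
The measurements are modeled as independent, with $M_i\sim\mathcal N(\theta_i,\sigma_i^2)$ and known weights $w_i=\sigma_i^{-2}$. Under a flat prior, a draw $Y$ from the unconstrained posterior has independent coordinates $Y_i\sim\mathcal N(M_i,\sigma_i^2)$.

A *loss* is a convex function $\rho_i$ whose derivative $\psi_i$, the *score*, is Lipschitz and satisfies $r\psi_i(r)>0$ for $r\ne0$. The *projected posterior* is the law of
$$\vartheta\in\arg\min_{\theta\in\mathcal P}\sum_{i}\rho_i(Y_i-\theta_i).$$
Up to a common factor, the maps of Bouafia et al. (2026b) have the following scores.

| Map | $\psi_i(r)$ | $\tau_i$ |
|---|---|---|
| Quadratic | $w_ir$ | $\infty$ |
| Huber | $w_i\max(-\tau_i,\min(\tau_i,r))$ | $\delta$ |
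| MBL | $w_i\max(-\tau_i,\min(\tau_i,r))$ | $\eta/(2w_i)$ |
| Log-cosh | $w_i\kappa\tanh(r/\kappa)$ | $\kappa$ |

The hyperparameters are fixed in advance. When the minimizer is not unique, any measurable selection is allowed. The limit of a vanishing Tikhonov penalty is one such selection. A fixed positive Tikhonov penalty is not covered.

Given a closed study period $\Omega\subset\mathbb R$ of positive, possibly infinite, length, the *Uniform-order posterior* is
$$\pi(\theta\mid M)\propto\exp\Big(-\sum_i\rho_i(M_i-\theta_i)\Big)\mathbf 1_{\mathcal P\cap\Omega^n}(\theta).\tag{1}$$
The quadratic loss gives the usual Gaussian model, and the other losses give robust likelihoods.

We compare the analysis of $M$ with that of contaminated data $M^\sharp=M+a$. For either kind of posterior, let $F_v$ and $F_v^\sharp$ be the two distribution functions of the $v$-th age. The *damage* to sample $v$ at level $t$ is
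$$\Delta_v(t)=|F_v(t)-F_v^\sharp(t)|.$$
For the scores in the table, $\psi_i(r+a_i)-\psi_i(r)$ lies between $0$ and $\operatorname{sign}(a_i)\,w_i\min(|a_i|,2\tau_i)$. We therefore measure the contamination by
$$B(a)=\sum_iw_i\min(|a_i|,2\tau_i).$$

## 3 Effect of contamination on the projected posterior

### 3.1 Level sets of the projection

We allow relations to be penalized as well as imposed. Given $\mu_{ij}\in[0,\infty]$, and with the convention $\infty\cdot0=0$, consider
$$H(\theta)=\sum_i\rho_i(y_i-\theta_i)+\sum_{i\ne j}\mu_{ij}(\theta_i-\theta_j)_+.\tag{2}$$
Projection onto $\mathcal P$ is the case where $\mu=\infty$ on $E$ and $\mu=0$ elsewhere. Finite values give the nearly-isotonic penalty of Tibshirani, Hoefling and Tibshirani (2011).

For $h\in\mathbb R^n$ and $U\subset V$, put
$$Q_{h,\mu}(U)=\sum_{i\in U}h_i-\sum_{i\in U,\ j\notin U}\mu_{ij}.$$
Call $U$ *admissible* if this quantity is finite. The admissible sets include $\emptyset$ and $V$, and are closed under union and intersection. On them, $Q=Q_{h,\mu}$ is supermodular:
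$$Q(U\cup U')+Q(U\cap U')\ge Q(U)+Q(U').$$
All maxima below are over admissible sets.

The next two lemmas are classical (Topkis, 1978; Hochbaum, 2001; Jordan, Mühlemann and Ziegel, 2022). We prove them in the form needed for non-unique minimizers.

**Lemma 3.1.** *Let $Q$ be supermodular and let $Q'-Q$ be non-decreasing for inclusion. If $U$ maximizes $Q$ and $U'$ maximizes $Q'$, then $U\cap U'$ maximizes $Q$ and $U\cup U'$ maximizes $Q'$.*

*Proof.* We have
$$0\le Q(U)-Q(U\cap U')\le Q(U\cup U')-Q(U')\le Q'(U\cup U')-Q'(U')\le0,$$
so every term vanishes. ∎

**Lemma 3.2.** *Let $h_i(t)=\psi_i(y_i-t)$. If $\vartheta$ minimizes (2), then for every $t$ both $\{i:\vartheta_i>t\}$ and $\{i:\vartheta_i\ge t\}$ maximize $Q_t=Q_{h(t),\mu}$.*

*Proof.* By Lemma 3.1, $Q_t$ has a largest maximizer $W_t$, and $W_t$ decreases with $t$. It equals $V$ for $t<\min y_i$ and $\emptyset$ for $t>\max y_i$. Set $\theta_i^*=\sup\{t:i\in W_t\}$. Then $\{\theta^*>t\}=W_t$ for all but finitely many $t$.

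Since $\frac{d}{dt}\rho_i(y_i-t)=-h_i(t)$ and $(\theta_i-\theta_j)_+=\int\mathbf 1\{\theta_j\le t<\theta_i\}\,dt$, we get
$$H(\vartheta)-H(\theta^*)=\int\big[Q_t(W_t)-Q_t(\{\vartheta>t\})\big]\,dt.$$
The left side is non-positive and the integrand is non-negative. Hence $\{\vartheta>s\}$ maximizes $Q_s$ for almost every $s$. Let $s\downarrow t$, then $s\uparrow t$, along such values, and use the continuity of $s\mapsto Q_s$. ∎

### 3.2 A general inequality

The following lemma lets us use a different level for each sample. The bound on the expected maximum in its proof is due to Dubins and Schwarz (1988).

**Lemma 3.3.** *Let $X_1,\dots,X_n$ be independent, centered and square integrable. Let $B$ be a constant, and let $B\ge D_1\ge\dots\ge D_n\ge0$ be random variables, which may depend on all the $X_v$. Then*
$$\mathbb E\sum_vD_vX_v\le B\Big(\sum_v\mathbb EX_v^2\Big)^{1/2}.$$

*Proof.* Write $S_j=X_1+\dots+X_j$, with $S_0=0$ and $D_{n+1}=0$. Summation by parts gives
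$$\sum_vD_vX_v=\sum_j(D_j-D_{j+1})S_j\le B\max_{0\le j\le n}S_j.$$
The variables $R_j=\max_{0\le i\le j}S_i-S_j$ satisfy $R_j=(R_{j-1}-X_j)_+$. By independence, $\mathbb ER_j^2\le\mathbb ER_{j-1}^2+\mathbb EX_j^2$. Therefore $\mathbb E\max_jS_j=\mathbb ER_n\le(\sum_v\mathbb EX_v^2)^{1/2}$. ∎

In this subsection, $Y$ has independent coordinates with arbitrary positive densities $p_v$. Let $Y^\sharp$ be any random vector on the same space such that, for constants $b_i^\pm\ge0$,
$$-b_i^-\le\psi_i(Y_i^\sharp-t)-\psi_i(Y_i-t)\le b_i^+\qquad\text{for all }i\text{ and }t.\tag{3}$$
Let $\mu$ and $\mu^\sharp$ have the same infinite entries. Put $d_{ij}=|\mu_{ij}-\mu_{ij}^\sharp|$, with $d_{ij}=0$ at the infinite entries, and
$$B=\sum_i(b_i^++b_i^-)+2\sum_{i\ne j}d_{ij}.$$
Let $\vartheta$ and $\vartheta^\sharp$ be measurable minimizers of (2) for $(Y,\mu)$ and $(Y^\sharp,\mu^\sharp)$. The event
$$A_v(t)=\{\min(\vartheta_v,\vartheta_v^\sharp)\le t\le\max(\vartheta_v,\vartheta_v^\sharp)\}$$
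controls the damage, since $\Delta_v(t)\le\mathbb P(A_v(t))$.

**Theorem 3.4.** *For each $v$, choose a level $t_v\in\mathbb R$ and a function $\varphi_v\ge0$. Assume that $g_v=\varphi_vp_v$ is locally absolutely continuous, tends to $0$ at $\pm\infty$, and satisfies $0<I_v:=\int(g_v')^2/p_v<\infty$. Set*
$$q_v=\mathbb E\big[\varphi_v(Y_v)\,\psi_v'(Y_v-t_v)\,\mathbf 1_{A_v(t_v)}\big].$$
*Then*
$$\sum_{v\in V}\frac{q_v^2}{I_v}\le B^2.$$

*Proof.* **Step 1: two bracketing problems.** Put
$$\mu^0=\min(\mu,\mu^\sharp),\qquad \beta_j^+=b_j^++\sum_id_{ij},\qquad \beta_i^-=b_i^-+\sum_jd_{ij}.$$
For $h\in\mathbb R^n$, define
$$Q_h^+=Q_{h+\beta^+,\mu^0},\qquad Q_h^-=Q_{h-\beta^-,\mu^0},\qquad D(h)=\max Q_h^+-\max Q_h^-.$$
Since $\sum_i(\beta_i^++\beta_i^-)=B$, we have $0\le D\le B$.

Write $h_i(t)=\psi_i(Y_i-t)$ and $h_i^\sharp(t)=\psi_i(Y_i^\sharp-t)$. Let $Q$ be either $Q_{h(t),\mu}$ or $Q_{h^\sharp(t),\mu^\sharp}$. All these functions have the same admissible sets, and
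$$Q_{h(t)}^+-Q\quad\text{and}\quad Q-Q_{h(t)}^-\quad\text{are non-decreasing.}\tag{4}$$
For the vertex terms this follows from (3). For the edge terms, the penalty of $(i,j)$ in $Q$ exceeds $\mu^0_{ij}$ by some $e\in[0,d]$, where $d=d_{ij}$. Its contributions to the two differences are
$$d\,\mathbf 1_{j\in U}+e\,\mathbf 1_{i\in U,\,j\notin U}=(d-e)\mathbf 1_{j\in U}+e\,\mathbf 1_{i\in U\text{ or }j\in U},$$
$$d\,\mathbf 1_{i\in U}-e\,\mathbf 1_{i\in U,\,j\notin U}=(d-e)\mathbf 1_{i\in U}+e\,\mathbf 1_{i\in U\text{ and }j\in U}.$$
Both are non-decreasing in $U$.

**Step 2: dependence on one coordinate.** Fix $v$. Splitting each maximum according to whether $v\in U$ gives
$$\max Q_h^\pm=c^\pm+(h_v-z^\pm)_+,$$
where $c^\pm$ and $z^\pm$ are finite and depend only on $(h_i)_{i\ne v}$. Some maximizer of $Q_h^\pm$ contains $v$ if and only if $h_v\ge z^\pm$. Some maximizer omits $v$ if and only if $h_v\le z^\pm$.

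By Lemma 3.1, if a maximizer of $Q_h^-$ contains $v$, then so does a maximizer of $Q_h^+$. Hence $z^+\le z^-$, and
$$D(h)=c^+-c^-+(h_v-z^+)_+-(h_v-z^-)_+\tag{5}$$
is non-decreasing in $h_v$. As this holds for every $v$,
$$t\mapsto D(h(t))\ \text{ is non-increasing.}\tag{6}$$

On $A_v(t)$, the vertex $v$ belongs to $\{\vartheta\ge t\}$ or to $\{\vartheta^\sharp\ge t\}$. By Lemma 3.2, (4) and Lemma 3.1, it belongs to a maximizer of $Q^+_{h(t)}$. It is also omitted from $\{\vartheta>t\}$ or from $\{\vartheta^\sharp>t\}$, and therefore from a maximizer of $Q^-_{h(t)}$. Thus
$$A_v(t)\subset\{z^+\le\psi_v(Y_v-t)\le z^-\}.\tag{7}$$

**Step 3: integration by parts.** Condition on $(Y_i)_{i\ne v}$, and let $f(x)$ be the value of $D(h(t_v))$ when $Y_v=x$. By (5), $f$ is bounded and Lipschitz, with
$$f'(x)=\psi_v'(x-t_v)\,\mathbf 1\{z^+\le\psi_v(x-t_v)\le z^-\}\quad\text{for almost every }x.$$
The function $g_v'$ is integrable by the Cauchy–Schwarz inequality. Put $\xi_v=-g_v'(Y_v)/p_v(Y_v)$. By (7),
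$$q_v\le\mathbb E\int g_vf'=-\mathbb E\int g_v'f=\mathbb E\big[D(h(t_v))\,\xi_v\big].\tag{8}$$
The $\xi_v$ are independent, with $\mathbb E\xi_v=0$ and $\mathbb E\xi_v^2=I_v$. In particular, each $q_v$ is finite.

**Step 4: summation.** Relabel the samples so that $t_1\le\dots\le t_n$. By (6), Lemma 3.3 applies to $D_v=D(h(t_v))$ and $X_v=q_v\xi_v/I_v$. With (8), it gives
$$\sum_v\frac{q_v^2}{I_v}\le\mathbb E\sum_vD_vX_v\le B\Big(\sum_v\frac{q_v^2}{I_v}\Big)^{1/2}.\qquad∎$$

### 3.3 Quadratic, Huber and log-hyperbolic cosine maps

We return to Gaussian posteriors and to projection onto $\mathcal P$.

**Theorem 3.5.** *Let $G$ be any DAG, and let $M,a\in\mathbb R^n$ be arbitrary.*

*(i) For the quadratic map,*
$$\sum_vw_v\sup_t\Delta_v(t)^2\le B(a)^2.$$

*(ii) For the Huber and MBL maps, with $s_v(t)=\mathbb P(|Y_v-t|\ge\tau_v)$,*
$$\sum_vw_v\sup_t\big(\Delta_v(t)-s_v(t)\big)_+^2\le B(a)^2.$$

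*(iii) For the log-cosh map, the marginals have no atoms, and*
$$\sum_vw_v\,e^{-12\sigma_v^2/\kappa^2}\sup_t\frac{\Delta_v(t)^2}{\cosh(4(t-M_v)/\kappa)}\le B(a)^2.$$

*In particular, if $\sigma_i\equiv\sigma$ and at most $k$ measurements are changed, by any amounts, then the log-cosh map satisfies*
$$\boxed{\ \sum_{v\in V}\sup_t\frac{\Delta_v(t)^2}{\cosh(4(t-M_v)/\kappa)}\le C_0k^2,\qquad C_0=\frac{4\kappa^2}{\sigma^2}e^{12\sigma^2/\kappa^2}.\ }\tag{9}$$

*Proof.* Apply Theorem 3.4 with $Y^\sharp=Y+a$ and $B=B(a)$. The levels $t_v$ can be chosen separately, which gives the suprema inside the sums.

For (i) and (ii), take $\varphi_v=1$, so that $I_v=w_v$. In case (i), $q_v=w_v\mathbb P(A_v(t_v))$. In case (ii), $q_v\ge w_v\big(\mathbb P(A_v(t_v))-s_v(t_v)\big)_+$.

For (iii), take $\varphi_v(x)=\cosh^2((x-t_v)/\kappa)$. Then $\varphi_v(x)\psi_v'(x-t_v)=w_v$, so $q_v=w_v\mathbb P(A_v(t_v))$. Gaussian integration by parts gives
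$$I_v=w_v\,\mathbb E\varphi_v(Y_v)^2+\mathbb E\varphi_v'(Y_v)^2.$$
Since $|\varphi_v'|\le2\varphi_v/\kappa$ and $\cosh^4x\le\cosh4x$,
$$I_v\le w_v\Big(1+\frac{4\sigma_v^2}{\kappa^2}\Big)\mathbb E\cosh\frac{4(Y_v-t_v)}\kappa\le w_v\,e^{12\sigma_v^2/\kappa^2}\cosh\frac{4(t_v-M_v)}\kappa.$$
This proves the inequality in (iii). The case $a=0$ gives $\mathbb P(\vartheta_v=t_v)=0$. Finally, $B(a)\le2k\kappa/\sigma^2$ yields (9). ∎

By (9), at most $C_0\cosh(4R\sigma/\kappa)\,k^2/\varepsilon^2$ distribution functions move by more than $\varepsilon$ anywhere within $R$ standard deviations of the clean measurement. This count involves neither $n$ nor $G$.

**Remark 3.6.** Some discount of the levels far from $M_v$ is necessary in (9). Take a chain of even length, with $M_i=R$ on the first half and $M_i=-R$ on the second. As $R\to\infty$, the maximizer at level $0$ is $\emptyset$ or $V$, each with probability tending to $1/2$. After $M_{n/2+1}$ is changed to $R$, it is $V$ with probability tending to one. Hence $\Delta_v(0)\to1/2$ for every $v$.

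**Remark 3.7.** Luminescence ages often share a systematic error. Suppose that the $Y_v$ are independent only conditionally on a latent variable. Apply Theorem 3.4 conditionally and use $(\mathbb Eq_v)^2/\mathbb EI_v\le\mathbb E[q_v^2/I_v]$. The theorem then holds with $I_v$ replaced by the mean of its conditional version.

### 3.4 Errors in the stratigraphic record

One false hard constraint can force a whole chain of samples below another. This suggests keeping $\mu_{ij}=\infty$ for trusted relations and giving the doubtful ones a finite penalty $\bar\mu$.

**Corollary 3.8.** *Let $\sigma_i\equiv\sigma$ and use the log-cosh loss in (2). Suppose that $k$ measurements are changed and $\ell$ doubtful edges are added or deleted, a reversal counting twice. Then (9) holds with $k$ replaced by $k+\ell\bar\mu\sigma^2/\kappa$.*

*Proof.* Repeat the proof of Theorem 3.5(iii) with $B\le2k\kappa/\sigma^2+2\ell\bar\mu$. ∎

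## 4 Uniform-order model

Lemma 3.2 does not apply to the posterior (1). We use instead the translation invariance of $\mathcal P$ and two classical results.

- **Holley's inequality** (in the continuous form of Karlin and Rinott, 1980). Let $f,g$ be probability densities on $\mathbb R^m$ with $f(x\wedge y)g(x\vee y)\ge f(x)g(y)$ for all $x,y$. Then $g$ *dominates* $f$: we have $\int uf\le\int ug$ for every non-decreasing $u$ integrable under both.
- **Prékopa's theorem** (1973). The marginals of a log-concave density are log-concave.

Holley's condition holds in particular when $f$ is a product function restricted to a set closed under $\wedge$ and $\vee$, and $g$ is $f$ times a non-decreasing function.

Write $\mathcal R_v(r,\gamma)=\rho_v(r+\gamma)-2\rho_v(r)+\rho_v(r-\gamma)$. This is convex and non-decreasing in $\gamma\ge0$.

**Theorem 4.1.** *Let $G$ be any DAG, and let $M,a\in\mathbb R^n$. Let $b_i^\pm\ge0$ satisfy $-b_i^-\le\psi_i(r+a_i)-\psi_i(r)\le b_i^+$ for all $r$, with $B=\sum_i(b_i^++b_i^-)>0$. Then the posterior (1) satisfies*
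$$\sum_{v\in V}\sup_t\mathcal R_v\Big(M_v-t,\ \frac{\Delta_v(t)}B\Big)\le1.$$

*Proof.* **Step 1: interpolation.** In both posteriors, replace $\mathbf 1_\Omega(x)$ by $\exp(-N\operatorname{dist}(x,\Omega)^2-x^2/N)$. By dominated convergence as $N\to\infty$, it suffices to treat the resulting posteriors $\pi$ and $\pi^\sharp$, at fixed levels $t_v$. Put
$$L_i(x)=\rho_i(M_i-x)+N\operatorname{dist}(x,\Omega)^2+x^2/N,\qquad b=b^++b^-,$$
and, for $s\in[0,1]$,
$$\pi_s(\theta)\propto\exp\Big(-\sum_iL_i(\theta_i)+\langle sb-b^-,\theta\rangle\Big)\mathbf 1_{\mathcal P}(\theta).$$
The Gaussian tails justify the differentiations below.

The ratios $\pi/\pi_0$, $\pi^\sharp/\pi_0$, $\pi_1/\pi$ and $\pi_1/\pi^\sharp$ are non-decreasing on $\mathcal P$. Holley's inequality therefore gives
$$\Delta_v(t)\le\pi_1(\theta_v>t)-\pi_0(\theta_v>t)=\int_0^1\Gamma_{v,s}(t)\,ds,\tag{10}$$
where $\Gamma_{v,s}(t)=\operatorname{Cov}_s\big(\langle b,\theta\rangle,\mathbf 1\{\theta_v>t\}\big)$. We fix $s$ and drop it from the notation.

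**Step 2: a conservation identity.** Let $u(\theta)=\langle b,\theta\rangle-\mathbb E\langle b,\theta\rangle$. The cone $\mathcal P$ is invariant under translation along $\mathbf 1$. Differentiating the constant function $c\mapsto\int_{\mathcal P}(u\pi_s)(\theta+c\mathbf 1)\,d\theta$ at $0$, and then using Fubini's theorem, gives
$$B=\sum_v\operatorname{Cov}\big(\langle b,\theta\rangle,L_v'(\theta_v)\big)=\sum_v\int L_v''(x)\Gamma_v(x)\,dx.\tag{11}$$

**Step 3: $\Gamma_v$ is non-negative and $B$-Lipschitz.** Let $f_x$ be the conditional density of $(\theta_i)_{i\ne v}$ given $\theta_v=x$, and put $m(x)=\mathbb E[\langle b,\theta\rangle\mid\theta_v=x]$.

Let $d>0$. Since $\mathcal P$ is closed under $\wedge$ and $\vee$, the pair $(f_x,f_{x+d})$ satisfies Holley's condition. Moreover, $f_{x+d}(\cdot+d\mathbf 1)$ has the same support as $f_x$. Its ratio to $f_x$ is proportional to $\prod_{i\ne v}e^{L_i(\theta_i)-L_i(\theta_i+d)}$, which is non-increasing by convexity. Thus $f_{x+d}$ dominates $f_x$, which dominates $f_{x+d}(\cdot+d\mathbf 1)$. It follows that
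$$0\le m(x+d)-m(x)\le Bd.\tag{12}$$
In particular, $\Gamma_v(t)=\operatorname{Cov}(m(\theta_v),\mathbf 1\{\theta_v>t\})\ge0$.

The marginal density $p$ of $\theta_v$ is positive and log-concave. Hence $p(x)p(x+y+z)\le p(x+y)p(x+z)$ for $y,z\ge0$. Integrating over $y$ and $z$ gives $p(x)\mathbb E(\theta_v-x)_+\le1$. Likewise, $p(x)\mathbb E(x-\theta_v)_+\le1$. Since
$$\Gamma_v'(x)=p(x)\big(\mathbb Em(\theta_v)-m(x)\big),$$
these two bounds and (12) imply $|\Gamma_v'|\le B$.

**Step 4: summation.** Put $\gamma_v=\Gamma_v(t_v)/B$. Step 3 gives $\Gamma_v(x)\ge B(\gamma_v-|x-t_v|)_+$. Also, $L_v''(x)\ge\psi_v'(M_v-x)\ge0$ almost everywhere. By (11) and Taylor's formula,
$$1\ge\sum_v\int\psi_v'(M_v-x)(\gamma_v-|x-t_v|)_+\,dx=\sum_v\mathcal R_v(M_v-t_v,\gamma_v).$$
Integrate over $s$, and conclude by Jensen's inequality and (10). ∎

**Corollary 4.2.** *The Uniform-order posterior satisfies the inequality of Theorem 3.5(i) for the quadratic loss, and inequality (9) for the log-cosh loss.*

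*Proof.* For the quadratic loss, $\mathcal R_v(r,\gamma)=w_v\gamma^2$.

For the log-cosh loss, put $x=r/\kappa$ and $y=\gamma/\kappa$. Then
$$\mathcal R_v=\frac{\kappa^2}{\sigma^2}\log\Big(1+\frac{\sinh^2y}{\cosh^2x}\Big)\ge\frac{\kappa^2}{\sigma^2}\,\frac{2\log\cosh y}{\cosh^2x}\ge\frac{\kappa^2}{\sigma^2}\,\frac{y^2e^{-2y}}{\cosh4x}.$$
The first inequality is concavity of the logarithm. The second uses $(\log\cosh)''\ge e^{-2y}$ on $[0,y]$. For $k\ge1$, choose the $b_i^\pm$ so that $B=2k\kappa/\sigma^2$. Then $y=\Delta_v(t)\sigma^2/(2k\kappa^2)\le\sigma^2/(2\kappa^2)$. Theorem 4.1 gives (9) with the smaller constant $4(\kappa/\sigma)^2e^{\sigma^2/\kappa^2}$. ∎

## 5 Coverage of credible intervals

### 5.1 Loss of coverage under contamination

Now let $M\sim\mathcal N(\theta,\sigma^2I_n)$ with $\theta\in\mathcal P$. Let $M^\sharp$ be any random vector that differs from $M$ in at most $k$ coordinates. The positions and values of the outliers may depend on $M$.

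The equal-tailed credible interval of level $1-\alpha$ is
$$J_v(\alpha)=\{t:\ F_v(t)\ge\alpha/2,\ F_v(t-)\le1-\alpha/2\}.$$
Let $c_v(\alpha)$ and $c_v^\sharp(\alpha)$ be the probabilities that it contains $\theta_v$, when it is computed from $M$ and from $M^\sharp$ respectively.

**Theorem 5.1.** *Consider the projected posterior or the Uniform-order posterior, with the log-cosh loss. Put $C_1=C_0e^{8\sigma^2/\kappa^2}$. For every DAG, chronology and contamination as above,*
$$\sum_v\big(\mathbb E\Delta_v(\theta_v)\big)^2\le C_1k^2,\qquad\sum_v\Big(\int_0^1|c_v(\alpha)-c_v^\sharp(\alpha)|\,d\alpha\Big)^2\le4C_1k^2.\tag{13}$$
*Consequently, for each $\varepsilon\in(0,1)$, all but at most $4C_1k^2/\varepsilon^4$ samples satisfy*
$$c_v^\sharp(\alpha)\ge c_v(\alpha+\varepsilon)-\varepsilon\qquad\text{for every }\alpha\in(0,1-\varepsilon).$$

*Proof.* Let $\chi_v=\cosh(4(\theta_v-M_v)/\kappa)$, so that $\mathbb E\chi_v=e^{8\sigma^2/\kappa^2}$. By the Cauchy–Schwarz inequality,
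$$\big(\mathbb E\Delta_v(\theta_v)\big)^2\le e^{8\sigma^2/\kappa^2}\,\mathbb E\big[\Delta_v(\theta_v)^2/\chi_v\big].$$
Inequality (9) holds for every realization of $(M,M^\sharp)$. Summing over $v$ gives the first bound.

The marginals have no atoms. Hence $\theta_v\in J_v(\alpha)$ exactly when
$$\alpha\le u_v:=2\min\{F_v(\theta_v),1-F_v(\theta_v)\}.$$
Define $u_v^\sharp$ in the same way. Then
$$\int_0^1|c_v-c_v^\sharp|\,d\alpha\le\mathbb E|u_v-u_v^\sharp|\le2\,\mathbb E\Delta_v(\theta_v),$$
which gives the second bound.

Both coverage functions are non-increasing. If the last assertion fails for $v$ at some $\alpha$, then $c_v-c_v^\sharp>\varepsilon$ throughout $[\alpha,\alpha+\varepsilon]$. Such a sample contributes at least $\varepsilon^4$ to the second sum. ∎

In particular, the integrated change in coverage, averaged over the samples, is at most $2\sqrt{C_1}\,k/\sqrt n$. It vanishes along any sequence of graphs and chronologies when $k=o(\sqrt n)$.

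### 5.2 Optimality of the exponent

An analysis that ignores the order confines the damage to the $k$ outliers, but gains no precision. We now show that any procedure reaching the pooled precision must expose order $k^2$ samples. Deterministic offsets, as in the contamination model of Bouafia et al. (2026b), are enough. The proof adapts the classical use of contamination neighborhoods of radius $n^{-1/2}$ (see Rieder, 1994).

From here on $\sigma=1$, and $Z$ denotes a standard Gaussian vector.

**Proposition 5.2.** *Let $K\ge1$, $0<\varepsilon\le1/3$ and $n\ge16K^4/\varepsilon^2$. Take any DAG on $n$ vertices and a non-empty set $V_0\subset V$. Let $J_v(\cdot)$ be any interval procedures such that*
$$\mathbb P\big(J_v(Z)\subset[-K/\sqrt n,K/\sqrt n]\big)\ge1-\varepsilon\qquad\text{for all }v\in V_0.$$
*Put $\theta^\circ=-(2K/\sqrt n)\mathbf 1\in\mathcal P$. There is a vector $a$ with at most $k=4K^2\sqrt n/\varepsilon^2$ non-zero entries such that*
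$$\frac1{|V_0|}\sum_{v\in V_0}\mathbb P\big(\theta_v^\circ\in J_v(\theta^\circ+a+Z)\big)\le3\varepsilon.$$

*Proof.* Let $f(M)$ be the proportion of $v\in V_0$ with $\theta_v^\circ\in J_v(M)$. We use only that $0\le f\le1$ and $\mathbb Ef(Z)\le\varepsilon$.

Draw the $a_i$ independently, equal to $a_0=\varepsilon/(2K)$ with probability $p=4K^2/(\varepsilon\sqrt n)\le1$, and to $0$ otherwise. The variables $\zeta_i=\theta_i^\circ+a_i$ are centered and bounded by $1$, and $\mathbb E\zeta_i^2\le pa_0^2=\varepsilon/\sqrt n$.

Let $\zeta_1'$ be an independent copy of $\zeta_1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the chi-square divergence of the law of $\zeta+Z$ from that of $Z$ is
$$\big(\mathbb Ee^{\zeta_1\zeta_1'}\big)^n-1\le(1+\varepsilon^2/n)^n-1\le2\varepsilon^2.$$
The total variation distance is thus at most $\varepsilon$, so $\mathbb Ef(\zeta+Z)\le2\varepsilon$.

By Markov's inequality, $a$ has at most $np/\varepsilon=k$ non-zero entries with probability at least $1-\varepsilon$. For one such realization, $\mathbb Ef(\theta^\circ+a+Z)\le2\varepsilon/(1-\varepsilon)\le3\varepsilon$. ∎

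When $V_0$ holds a fixed fraction of the samples, its size is of order $k^2$. The log-cosh projection is subject to this lower bound.

**Corollary 5.3.** *For the log-cosh projection on chains, $k^2$ cannot be replaced by $o(k^2)$ in (9) or in the first bound of (13).*

*Proof.* Take $V_0=\{v:n/4\le v\le n/2\}$ and $\theta=0$. Under the joint law of the data and the posterior draw, the $Y_i$ are independent $\mathcal N(0,2)$ variables. For $0<t\le1$ we have $\mathbb E\psi(Y_i-t)\le-c_\kappa t$, where $c_\kappa>0$.

If $\vartheta_v\ge t$ for some $v\in V_0$, Lemma 3.2 gives a final segment of at least $n/4$ samples whose total score at level $t$ is non-negative. If $\vartheta_v\le-t$, it gives an initial segment of at least $n/4$ samples whose total score at level $-t$ is non-positive. Kolmogorov's maximal inequality yields
$$\mathbb P(|\vartheta_v|\ge K/\sqrt n)\le C_\kappa/K^2\qquad\text{for }v\in V_0,\ K\le\sqrt n.$$

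Fix $\varepsilon=1/12$ and $K\ge1$ with $C_\kappa/K^2\le\varepsilon$. Apply the proof of Proposition 5.2 to $f=|V_0|^{-1}\sum_{v\in V_0}F_v(\theta_v^\circ)$. It provides $k=O(\sqrt n)$ offsets under which $f$ has mean at most $1/4$, the true chronology being $\theta^\circ$.

Without offsets this mean is at least $1/2$. Indeed, translation equivariance reduces the claim to $\theta=0$, where reversal symmetry gives
$$\mathbb P(\vartheta_v\le0)\ge\mathbb P(\vartheta_{n+1-v}\le0)=\mathbb P(\vartheta_v\ge0).$$
Hence $\sum_v(\mathbb E\Delta_v(\theta_v^\circ))^2\ge|V_0|/16$, which is of order $k^2$. The first bound of (13) was deduced from (9) with a constant loss, so (9) is sharp as well. ∎

### 5.3 Failure of the Huber and MBL maps

The Huber score is exactly constant beyond its threshold. This produced the term $s_v(t)$ in Theorem 3.5(ii), and the next result shows that the loss is real. With unit weights, the MBL map is the Huber map with $\delta=\eta/2$, so one example covers both. Let $\Phi$ be the standard normal distribution function.

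**Proposition 5.4.** *Fix $\delta>0$, $m\ge1$ and $\alpha,\varepsilon\in(0,1)$, and put $z=\Phi^{-1}(1-\alpha/2)$. There exist a DAG, a chronology $\theta\in\mathcal P$ and an offset on a single sample such that, for the Huber projection, $m$ uncontaminated samples satisfy*
$$c_v(\alpha)\ge\Phi(z-\delta)-\Phi(-z-\delta),\qquad c_v^\sharp(\alpha)\le\varepsilon.$$

*Proof.* **Construction.** Take vertices $u,v_1,\dots,v_m$ and further disjoint sets $W_1,\dots,W_m$ of size $N$. Draw an edge from $u$ to each $v_j$, and from each element of $W_j$ to $v_j$. Let $\theta_{v_j}=0$, and let all other ages equal $-x$. The contamination adds $2x$ to $M_u$. We let $x\to\infty$.

Write $M=\theta+Z$ and $Y=M+Z'$, where $Z'$ is an independent copy of $Z$. The scores at level $0$ are $h_i=\psi(Y_i)\in[-\delta,\delta]$. For $w\in W_j$, the variable $X=(h_w)_+$ satisfies $\mathbb EX\to0$. It also satisfies $\mathbb EX^2/\mathbb EX\to0$, because for every $0<r<\delta$,
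$$\frac{\mathbb EX^2}{\mathbb EX}\le r+\frac{2\delta^2}r\,\frac{\mathbb P(Y_w>r)}{\mathbb P(Y_w>r/2)}\longrightarrow r.$$
Set $\gamma=\delta/(3m)$ and $N=\lfloor(\delta-\gamma)/\mathbb EX\rfloor$. By Chebyshev's inequality,
$$\Sigma_j:=\sum_{w\in W_j}(h_w)_+\longrightarrow\delta-\gamma\quad\text{in probability.}$$
With probability tending to one, we therefore have $h_u=-\delta$, $h_u^\sharp=\delta$, and $\Sigma_j>\delta-2\gamma$ for all $j$. We work on this event.

**Clean data.** No maximizer at level $0$ contains $u$, since removing $u$ preserves admissibility and increases the total score. The problem then splits over $j$. By Lemma 3.2, $\vartheta_{v_j}$ has the sign of $h_{v_j}+\Sigma_j$ whenever this sum is non-zero.

It follows that $\{\vartheta_{v_j}\le0\}$ and $\{\vartheta_{v_j}<0\}$ both differ from $\{Y_{v_j}<\gamma-\delta\}$ by events of vanishing probability. Conditioning on $M$, both $F_{v_j}(0)$ and $F_{v_j}(0-)$ differ from $\Phi(\gamma-\delta-Z_{v_j})$ by $o(1)$ in $L^1$. Thus
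$$c_{v_j}(\alpha)\longrightarrow\mathbb P(|Z_{v_j}+\delta-\gamma|\le z)>\Phi(z-\delta)-\Phi(-z-\delta).$$

**Contaminated data.** Suppose that a maximizer $U$ omits $u$. Add $u$ to it. For each $j$ with $v_j\notin U$, also add $v_j$ and the elements of $W_j$ with positive score. The new set is admissible. Since $h_{v_j}+\Sigma_j>-2\gamma$, the total score increases by at least $\delta-2m\gamma>0$, a contradiction.

Every maximizer therefore contains $u$, and with it all the $v_j$. By Lemma 3.2, $\vartheta_{v_j}^\sharp>0$ for all $j$. Hence $\mathbb EF_{v_j}^\sharp(0)\to0$, and $c_{v_j}^\sharp(\alpha)\le\mathbb P(F^\sharp_{v_j}(0)\ge\alpha/2)\to0$. ∎

For the usual threshold $\delta=1.345$ and 95% intervals, one outlier takes the coverage of $m$ samples from at least 73% to nearly zero, with $m$ as large as we wish. The graph grows quickly with $m$, so the example concerns uniform guarantees rather than typical sites.

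## 6 Conclusion

With the log-hyperbolic cosine loss, $k$ outliers damage $O(k^2)$ dates, whatever the stratigraphy and however many samples are dated. This holds both for projected posteriors and for the Uniform-order prior, and efficient pooling makes this order unavoidable. The result also gives a reason to choose among robust maps that otherwise look alike: the log-cosh map has this guarantee, while the Huber and MBL maps do not.

The results have three limits. They compare the contaminated analysis with the clean one, and do not assert that the clean posterior is calibrated. They assume fixed hyperparameters, so they do not cover the elbow rule of Bouafia et al. (2026b). Finally, the constants are explicit but too large to be informative for a few dozen samples.
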